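# A short proof of the detection threshold for correlated multi-graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of distinguishing $m$ independent Erdős–Rényi graphs from $m$ relabeled subsamples of a common parent $\mathcal G(n,p)$, where $p=n^{-\alpha+o(1)}$. Ochoa [5] gave a sufficient condition for strong detection, extending the two-graph result of Ding and Du [4]. We prove Ochoa's theorem by an elementary first-moment count that ends in a geometric series. The proof needs no edge decomposition, negative association, Chernoff bound, or estimate on the size of the densest subgraph. We also remove the theorem's upper bound on the signal strength.

## 1 Introduction

Several networks may be noisy copies of one hidden network even though their vertex labels are unrelated. Correlation detection asks whether this common origin can be recognized from the networks alone. This paper gives a short proof of a known sufficient condition for sparse random graphs.

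**Models.** Fix an integer $m\ge2$ and $\alpha\in(0,1]$. Let $p=n^{-\alpha+o(1)}$ and $s=s(n)\in(0,1)$. The data are graphs $G_1,\dots,G_m$ on $[n]$, called *layers*, generated in one of two ways.

$H_0$ (*independent*): The layers are independent samples of $\mathcal G(n,ps)$.

$H_1$ (*correlated*): Take $G_0\sim\mathcal G(n,p)$ and, independently of it, permutations $\Pi_1^*=\mathrm{id},\Pi_2^*,\dots,\Pi_m^*$ of $[n]$. To form $G_i$, retain each edge of $G_0$ with probability $s$ and then rename each vertex $v$ as $\Pi_i^*(v)$. All retention decisions are independent.

**Problem statement.** Write $P$ and $Q$ for the laws of $G=(G_1,\dots,G_m)$ under $H_0$ and $H_1$. Neither the parent nor the permutations are observed. *Strong detection* is possible when

$$\mathrm{TV}(P,Q)=\max_A\big(Q[A]-P[A]\big)\longrightarrow1 .$$

### 1.1 Background and related work

For two sparse layers, Wu, Xu and Yu [6] located the detection threshold up to a constant factor. Ding and Du [4] identified the constant using the following limit, due to Anantharam and Salez.

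**Proposition 1.1** ([3, Theorem 3]; in this normalization, [4, Proposition 2.1]). *There is a continuous nondecreasing function $\varrho$ such that, for each fixed $\lambda>0$ and $H\sim\mathcal G(n,\lambda/n)$,*

$$\max_{\emptyset\ne U\subseteq[n]}\frac{|E(H[U])|}{|U|}\longrightarrow\varrho(\lambda)\quad\text{in probability.}$$

One has $\varrho(1)=1$ and $\varrho(\lambda)\ge\lambda/2$. For $x\ge1$, let $\varrho^{-1}(x)$ be the largest solution of $\varrho(\lambda)=x$. This agrees with the notation of [4, 5]: it is the ordinary inverse for $x>1$, and $\varrho^{-1}(1)=1$ (see [4, Section 2.1]). By definition and monotonicity,

$$\lambda>\varrho^{-1}(x)\quad\Longrightarrow\quad\varrho(\lambda)>x. \tag{1}$$

Ding and Du test for a dense subgraph on at least $n/\log n$ vertices in the intersection of the two layers, over all alignments. Under $H_0$ they use a Chernoff bound and a union bound. Under $H_1$ the size cutoff calls for a second argument, which shows that the densest subgraph has linear size.

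Ochoa [5] extends this test to $m$ layers by using the edges that occur in at least two of them. That proof keeps all the steps above. It also splits the edges into $\binom m2$ classes, rounds the density of each class, and proves that the class sizes are negatively associated.

In related work, Ameen and Hajek prove converse bounds for $m$ layers [2] and find the sharp threshold in the Gaussian version of the problem [1].

### 1.2 Our contribution

Let

$$q_m(s)=\mathbb P[\mathrm{Bin}(m,s)\ge2]=1-(1-s)^m-ms(1-s)^{m-1}.$$

Considering the first two trials gives a lower bound, and summing over all pairs of trials gives an upper bound:

$$s^2\le q_m(s)\le\tbinom m2s^2. \tag{2}$$

**Theorem 1.2.** *Let $m\ge2$, $\alpha\in(0,1]$ and $\varepsilon>0$ be fixed, let $p=n^{-\alpha+o(1)}$, and put $\lambda_*=\varrho^{-1}\big(\frac{m-1}{\alpha}\big)$. If $npq_m(s)\ge\lambda_*+\varepsilon$, then $\mathrm{TV}(P,Q)=1-o(1)$.*

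This is [5, Theorem 1.3] without its additional hypothesis that $nps^2$ is bounded. Two observations shorten the proof.

1. Under $H_0$, for any fixed alignment, the edges that occur in at least two layers already form an Erdős–Rényi graph. So there is no need to split them into classes.
2. The size cutoff can be dropped. If an alignment of $k$ vertices is viewed as a $k$-subset of $[n]^m$, one estimate covers every $k$ from $1$ to $n$. So the size of the densest subgraph is irrelevant. This simplifies the argument of [4] even when $m=2$.

The only outside result in the proof is Proposition 1.1, which defines the constant $\lambda_*$ in the statement.

## 2 Correlation Detection

Call a nonempty set $M\subseteq[n]^m$ a *matching* if any two distinct elements of $M$ differ in every coordinate. Each element $x=(x_1,\dots,x_m)$ selects one vertex from each layer. Define a graph $\mathcal H_M$ on the vertex set $M$ by

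$$\{x,y\}\in E(\mathcal H_M)\iff\{x_i,y_i\}\in E(G_i)\text{ for at least two indices }i .$$

Our statistic is a maximum over matchings of all sizes:

$$\mathcal T(G)=\max_M\frac{|E(\mathcal H_M)|}{|M|}.$$

**Theorem 2.1.** *Fix constants $\lambda$ and $\tau$ with $\frac{m-1}{\alpha}<\tau<\varrho(\lambda)$. If $npq_m(s)\ge\lambda$ and $nps^2=O(1)$, then*

$$Q[\mathcal T(G)<\tau]+P[\mathcal T(G)\ge\tau]=o(1).$$

**Lemma 2.2.** *Theorem 1.2 follows from Theorem 2.1.*

*Proof.* Take $\lambda=\lambda_*+\varepsilon$. By (1), a suitable $\tau$ exists. If $nps^2=O(1)$, as assumed in [5], the event $A=\{\mathcal T(G)\ge\tau\}$ gives $\mathrm{TV}(P,Q)\ge Q[A]-P[A]=1-o(1)$.

In general, use the continuity of $q_m$ to choose $s'\in(0,s]$ with $npq_m(s')=\lambda$. Then $np(s')^2\le\lambda$ by (2). Retain each observed edge independently with probability $s'/s$. Under either hypothesis this replaces $s$ by $s'$, and it cannot increase total variation distance. The bounded case now applies. □

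We prove Theorem 2.1 by treating the two hypotheses in turn.

**Correlated case.** Condition on the permutations, and consider the true matching

$$M^*=\{(\Pi_1^*(v),\dots,\Pi_m^*(v)):v\in[n]\}.$$

The elements indexed by $u$ and $v$ are adjacent exactly when $\{u,v\}$ is a parent edge retained at least twice. Hence $\mathcal H_{M^*}\sim\mathcal G(n,pq_m(s))$, which stochastically dominates $\mathcal G(n,\lambda/n)$. By Proposition 1.1, with probability $1-o(1)$ some nonempty $M\subseteq M^*$ spans at least $\tau|M|$ edges. This $M$ is itself a matching, so $Q[\mathcal T(G)<\tau]=o(1)$.

**Independent case.** We use the inequality $\binom ab\le(ea/b)^b$ twice, first to count sets of edges and then to count matchings.

**Lemma 2.3.** *For $\tau\ge1$, the probability that $\mathcal G(k,r)$ has at least $\tau k$ edges is at most $(2kr)^{\tau k}$.*

*Proof.* We may assume $2kr\le1$. Put $\ell=\lceil\tau k\rceil\ge k$. Summing over all sets of $\ell$ possible edges bounds the probability by

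$$\binom{\binom k2}{\ell}r^\ell\le\Big(\frac{ek^2r}{2\ell}\Big)^{\ell}\le(2kr)^\ell\le(2kr)^{\tau k}.\qquad\square$$

*Proof of Theorem 2.1.* It remains to bound $P[\mathcal T(G)\ge\tau]$. Fix a matching $M$ of size $k$. In each layer $i$, distinct pairs $\{x,y\}\subseteq M$ give distinct vertex pairs $\{x_i,y_i\}$. Under $P$, the edges of $\mathcal H_M$ are therefore independent, and

$$\mathcal H_M\sim\mathcal G(k,r),\qquad r=q_m(ps).$$

There are at most $\binom{n^m}{k}\le(en^m/k)^k$ matchings of size $k$, and none of size greater than $n$. Since $\tau>\frac{m-1}{\alpha}\ge1$, Lemma 2.3 applies, and $k^{\tau-1}\le n^{\tau-1}$. Thus

$$P[\mathcal T(G)\ge\tau]\le\sum_{k=1}^n\Big(\frac{en^m}{k}\,(2kr)^\tau\Big)^k\le\sum_{k=1}^n\theta^k,\qquad\text{where }\theta=e\,n^{m-1}(2nr)^\tau. \tag{3}$$

By (2), $2nr\le m^2p\cdot nps^2=O(p)$. Hence

$$\theta=O(n^{m-1}p^\tau)\le n^{m-1-\alpha\tau+o(1)}\longrightarrow0,$$

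because $\alpha\tau>m-1$. The sum in (3) is at most $\theta/(1-\theta)=o(1)$. □

This completes the proof of Theorem 1.2.

### 2.1 Implications

**The test with a size cutoff.** The same count also recovers [5, Theorem 2.1], which analyzes the original test. Every matching extends to one of size $n$, so the statistic of [5] is our maximum restricted to $|M|\ge n/\log n$. This restriction can only reduce the error under $P$.

Under $Q$, couple $\mathcal H_{M^*}$ to contain a graph $H\sim\mathcal G(n,\lambda/n)$. By Lemma 2.3, the probability that $H$ has a subgraph of edge-to-vertex ratio at least $\tau$ on fewer than $n/\log n$ vertices is at most

$$\sum_{1\le k<n/\log n}\Big(\frac{en}{k}\Big(\frac{2k\lambda}{n}\Big)^{\tau}\Big)^k\le\sum_{k\ge1}\Big(\frac{e(2\lambda)^\tau}{(\log n)^{\tau-1}}\Big)^k=o(1).$$

So with high probability the dense set supplied by Proposition 1.1 meets the cutoff, and Theorem 2.1 holds for the restricted statistic too.

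**An explicit condition.** As in [5], the bound $\varrho(\lambda)\ge\lambda/2$ gives $\lambda_*\le2(m-1)/\alpha$. When $s\to0$ we have $q_m(s)=(1+o(1))\binom m2s^2$. In that regime strong detection is therefore possible whenever

$$nps^2\ge\frac{4}{\alpha m}+\varepsilon$$

for a fixed $\varepsilon>0$. Like the theorem in [5], these are sufficient conditions, and we claim no matching converse.

## 3 Acknowledgments

The theorem, under the assumption that $nps^2$ is bounded, is due to Ochoa [5], as is the use of edges seen in at least two layers. Testing by densest subgraphs, with a union bound over only the aligned vertices, is due to Ding and Du [4]. Lemma 2.3 and the sum (3) adapt the standard first-moment argument that excludes small dense subgraphs of a sparse random graph; a version appears in the proof of [4, Proposition 2.3]. The thinning in Lemma 2.2 is also a standard device. Our contribution is to apply that count directly to matchings in $[n]^m$ of every size.
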